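# Minimum up/down polytopes of coupled generators with start-up costs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The unit commitment problem asks for a cheapest on/off schedule of electric-power generators over $T$ periods. Once started, generator $i$ must stay on for $L^i$ periods, and once shut down it must stay off for $l^i$ periods, unless the horizon ends first. For one generator, Lee et al. (2004) described the convex hull of the schedules in the on/off variables $u$. Rajan and Takriti (2005) added start-up variables $v$. Writing $w_t=v_t+u_{t-1}-u_t$, their Theorem 2.10, which they also credit to Malkin and Wolsey, says that the hull is given by $v,w\ge0$ and the turn on/off inequalities

$$\sum_{r=t-L+1}^{t}v_r\le u_t\quad(L<t\le T),\qquad \sum_{r=t-l+1}^{t}w_r\le 1-u_t\quad(l<t\le T).\tag{1}$$

The hull therefore has only $O(T)$ facets.

For one generator, this theorem has been extended to maximum and time-dependent up/down times (Queyranne and Wolsey, 2017) and to generation limits with start-up and shut-down capabilities (Gentile et al., 2017). Knueven et al. (2018) treat identical copies of a generator. For coupled generators, Bendotti et al. (2018) and Fan et al. (2019) give valid inequalities for demand constraints and for combined-cycle plants, respectively.

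The closest earlier work is Rottner (2024), who completely describes two polytopes for a system with several states. In our terms, her *no-spike* model corresponds to a chain of generators, each of which needs the previous one. Her *minimum-time* model corresponds to generators of which exactly one is on. We do not claim compact descriptions of those two models as new.

In this paper, we determine exactly when a description of linear size survives coupling. In each period, the on/off vector must belong to a given set $S\subseteq\{0,1\}^n$ of *configurations*. The graph $G(S)$ joins two configurations that differ in one generator. We assume that $G(S)$ is connected and that every generator is on in some configuration and off in another. We then call $(S,L,l)$ a *plant*. Connectivity holds, for example, for acyclic precedence rules, for exclusion rules, and for a constant reserve requirement. Any number of generators may switch in the same period.

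A plant is *regular* if $S$ is a product of trees in which the minimum times never decrease along a directed path; Section 2 gives the precise definition. Let $f(T)$ be the number of facets of the hull in the $(u,v)$ variables. For every fixed plant we prove the following.

- If the plant is regular, one family of inequalities with coefficients $0,\pm1$ generalizes (1) and, with $v,w\ge0$, describes the hull. We identify all facets, so that $f(T)=\Theta(T)$, and separate them in $O(nT)$ time. The theorem of Rajan and Takriti is the case $n=1$.
- If the plant is not regular, then $f(T)=\Omega(T^2)$. The exponent 2 is attained.
- If the plant is not regular and no generator has $L^i=l^i=1$, then $f(T)=2^{\Omega(T)}$. Theorem 3.7 gives a weaker sufficient condition.

In Section 2, we describe the hull of a regular plant. In Section 3, we prove the lower bounds and apply the classification to reserve constraints. Section 4 lists what remains open.

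## 2 Polyhedral study

Let $\tau$ be the largest of all $L^i$ and $l^i$, and assume $T>\tau$. A *schedule* is a pair $(u,v)$ with $u_t\in S$ for $t\in[1,T]$ and $v^i_t=\max\{0,u^i_t-u^i_{t-1}\}$ for $t\in[2,T]$, in which every start-up and shut-down is followed by the required minimum time. We write $C_T$ for the set of schedules.

A *state* is a pair $a=(i,\text{on})$ or $a=(i,\text{off})$, and $\bar a$ is the opposite state. We put

$$(u^a_t,v^a_t,\tau_a)=\begin{cases}(u^i_t,\ v^i_t,\ L^i)&a=(i,\text{on}),\\(1-u^i_t,\ w^i_t,\ l^i)&a=(i,\text{off}).\end{cases}$$

Then $v^a_t-v^{\bar a}_t=u^a_t-u^a_{t-1}$. *Complementing* a generator exchanges its two states. This is an invertible affine map, so it does not change $f(T)$.

Label each edge of $G(S)$ by the generator that it switches. The plant is a *tree* if $G(S)$ is a tree in which every generator labels exactly one edge. Deleting that edge separates the configurations in which the generator is on from those in which it is off. We can therefore identify a state $a$ with the arc that points to the side on which $a$ holds. The *successors* of $a$, denoted $N(a)$, are the arcs other than $\bar a$ that leave the head of $a$. Each successor implies $a$, and no two successors hold together.

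The plant is a *forest* if its generators can be partitioned into groups so that $S$ is the Cartesian product of one tree for each group. Successors are then taken within a group. An *inversion* is a pair $(a,b)$ with $b\in N(a)$ and $\tau_a>\tau_b$. A plant is *regular* if it is a forest without inversions.

For example, the chain $u^1\ge\dots\ge u^n$ is regular exactly when $L^1\le\dots\le L^n$ and $l^1\ge\dots\ge l^n$. The rule $\sum_iu^i\le1$ is regular exactly when $l^i\le L^j$ for all $i\ne j$. Every forest in which all minimum times are equal is regular.

For the rest of this section the plant is regular. The hull of a forest is the product of the hulls of its trees, so in the proofs we assume that there is one tree. For a configuration $q$, define

$$x^q_t=1-\sum_{b\text{ leaving }q}u^b_t .$$

On a schedule, $x^q_t$ indicates that $u_t=q$. The following identities hold for all real $(u,v)$:

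$$\sum_qx^q_t=1,\qquad \sum_{q:\ a\text{ holds in }q}x^q_t=u^a_t,\qquad x^q_t-x^q_{t-1}=\sum_{a\text{ entering }q}v^a_t-\sum_{b\text{ leaving }q}v^b_t .\tag{2}$$

The first two follow from $u^b_t+u^{\bar b}_t=1$, because a tree has one more vertex than it has edges. The third follows from $v^b_t-v^{\bar b}_t=u^b_t-u^b_{t-1}$.

### 2.1 Nested turn on/off inequalities

For a state $a$ and periods $1\le s\le t\le T$ with $t-s\le\tau_a$, the *nested turn on/off inequality* $(a,s,t)$ is

$$\sum_{r=s+1}^{t}\Big(v^a_r-\sum_{b\in N(a)}v^b_r\Big)\ \le\ u^a_t-\sum_{b\in N(a)}u^b_t .\tag{3}$$

Its right-hand side is $x^q_t$, where $q$ is the head of $a$. We also use the trivial inequalities

$$v^a_t\ge0\qquad\text{for all states }a\text{ and }t\in[2,T].\tag{4}$$

**Proposition 2.1.** *The inequalities (3) are valid for $C_T$. On a schedule, the slack of $(a,s,t)$ is 1 if $a$ holds throughout $[s,t]$ and no successor of $a$ does. Otherwise it is 0.*

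*Proof.* Put $F^a(s,t)=u^a_t-\sum_{r=s+1}^tv^a_r$, and let $t-s\le\tau_a$. If $a$ is entered in $[s+1,t]$, it then holds through period $t$, so it is entered only once and $F^a(s,t)=0$. Otherwise $u^a$ is nonincreasing on $[s,t]$ and $F^a(s,t)=u^a_t$. In both cases $F^a(s,t)$ indicates that $a$ holds throughout $[s,t]$.

The same is true of each $b\in N(a)$, since $\tau_b\ge\tau_a$. The slack of (3) is $F^a(s,t)-\sum_{b\in N(a)}F^b(s,t)$, and the successors are mutually exclusive and imply $a$. ∎

**Proposition 2.2.** *If $N(a)=\emptyset$, the inequalities $(a,s,t)$ with $t-s<\tau_a$ follow from (4) and those with $t-s=\tau_a$.*

*Proof.* We have $F^a(s,t)-F^a(s-1,t)=v^a_s$ and $F^a(s,t)-F^a(s,t+1)=v^{\bar a}_{t+1}$. Since $T>\tau_a$, the interval can be enlarged until $t-s=\tau_a$. ∎

For $n=1$, the inequalities that remain are exactly (1).

**Proposition 2.3.** *The inequalities (3) can be separated with $O(nT)$ arithmetic operations.*

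*Proof.* Compute the total of $v^b_r$ over the arcs leaving each vertex. This gives all prefix sums $H^a_t=\sum_{r=2}^t(v^a_r-\sum_{b\in N(a)}v^b_r)$ in $O(nT)$ time. The violation of $(a,s,t)$ is $H^a_t-H^a_s-x^q_t$. For each $t$ we thus need the minimum of $H^a_s$ over $\max\{1,t-\tau_a\}\le s\le t$. The standard monotone queue finds all these sliding-window minima in $O(T)$ time per state. ∎

### 2.2 Strength of nested turn on/off inequalities

**Proposition 2.4.** *For every plant, regular or not, $\operatorname{conv}(C_T)$ is full-dimensional.*

*Proof.* By connectivity, each generator $i$ labels an edge of $G(S)$. The schedules that use only the ends of this edge form a copy of the single-generator set, which is full-dimensional (Rajan and Takriti, 2005, Proposition 2.5). An equation valid for $C_T$ therefore has zero coefficients on $u^i$ and $v^i$. ∎

The *reduced list* consists of (3) and (4), without the inequalities removed by Proposition 2.2. The inequalities $(a,t,t)$ with a common head coincide, and are listed once. The next proof uses Theorem 2.7, whose proof does not depend on this subsection.

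**Theorem 2.5.** *For a regular plant, the inequalities of the reduced list define distinct facets of $\operatorname{conv}(C_T)$, and there are no other facets.*

*Proof.* By Theorem 2.7 and Proposition 2.2, the list describes the polytope. It therefore suffices to find, for any two distinct members $I$ and $J$, a schedule that is tight for $I$ but not for $J$. Indeed, the face of $I$ is then proper and lies in no facet defined by another member. Note that a sequence of configurations that changes in at most one period is always a schedule.

First let $J=(a,s,t)$, and let $q$ be the head of $a$. The constant schedule at $q$ works unless $I=(a',s',t')$ and $a'$ also has head $q$. In that case there are three possibilities.

- If $[s',t']\not\subseteq[s,t]$, stay at $q$, except in the periods after $t$ (if $t'>t$) or before $s$ (otherwise). Spend those periods at the tail of $a'$.
- If $[s',t']\subsetneq[s,t]$, then $q$ is not a leaf. Take $b\in N(a)$. Stay at the head of $b$, except in the periods after $t'$ (if $t'<t$) or before $s'$ (otherwise). Spend those periods at $q$.
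- If $[s',t']=[s,t]$, then $a'\ne a$ and $s<t$. Stay at the tail of $a'$ through period $s$, and at $q$ afterwards.

By Proposition 2.1, each of these has slack 0 in $I$ and slack 1 in $J$.

Now let $J$ be $v^a_r\ge0$. The schedule that moves from the tail of $a$ to its head in period $r$ works unless $I=(a',s,t)$ and the head $q$ of $a'$ is an end of $a$. Again there are three possibilities.

- If $q$ is the head of $a$ and is not a leaf, extend the move by an arc $b\in N(a)$, taking $b=\bar a'$ when $a'\neq a$.
- If $q$ is the tail of $a$ and is not a leaf, begin the move with an arc $c\ne\bar a$ entering $q$, taking $c=a'$ when $a'\ne\bar a$.
- If $q$ is a leaf, then $t-s=\tau_{a'}$. Stay at $q$ during $[r,r+\tau_{a'}-1]$ if $a'=a$, and during $[r-\tau_{a'},r-1]$ if $a'=\bar a$, truncated to the horizon. Spend all other periods at the neighbor of $q$.

In the first two cases both sides of $I$ are zero. In the third, $a'$ never holds for $\tau_{a'}+1$ consecutive periods, so $I$ is tight. In all three, $v^a_r=1$. ∎

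### 2.3 Linear inequality description

Let $D_T$ be the polyhedron defined by (3) and (4). We decompose its points by a matching at each vertex of the tree, and then show that the local matchings fit together.

**Lemma 2.6.** *Let $(u,v)\in D_T$, and let $K$ be a positive integer such that $K(u,v)$ is integral. Then $K(u,v)$ is a sum of $K$ schedules.*

*Proof.* For each arc $a$ and $t\in[2,T]$, create $Kv^a_t$ *tokens* $(a,t)$. Each is a *departure* at the tail of $a$ and an *arrival* at its head. At each vertex $q$, also create $Kx^q_1$ *initial* arrivals and $Kx^q_T$ *final* departures. These numbers are nonnegative, by (4) and by (3) with $s=t$. By (2), each vertex has as many arrivals as departures.

At a vertex $q$, call an arrival $(a,s)$ and a departure $(b,t)$ *compatible* if

$$b\neq\bar a\text{ and }t\ge s,\qquad\text{or}\qquad b=\bar a\text{ and }t\ge s+\tau_a .$$

Initial arrivals are compatible with all departures, and final departures with all arrivals.

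*There is a perfect matching of compatible pairs at $q$.* We check Hall's condition. Let $Y$ be a nonempty set of arrivals, and let $\Gamma$ be the set of departures compatible with some member of $Y$. We may assume that $Y$ contains no initial arrival.

Let $(a,s+1)$ be an earliest token of $Y$. Let $t\le T$ be the largest period such that $t-s\le\tau_a$ and all tokens of $Y$ with time at most $t$ lie on the arc $a$. Then $t\ge s$. Every member of $Y$ is a token $(a,r)$ with $s<r\le t$, or an arrival later than $t$.

The set $\Gamma$ contains all final departures and all tokens $(b,r)$ with $b\in N(a)$ and $r>s$. It also contains all tokens $(\bar a,r)$ with $r>t$. Indeed, if $t<T$, then either $t+1=s+1+\tau_a$, or $Y$ contains a token of time $t+1$ on an arc other than $a$.

By (2), the final departures and the departures later than $t$ together outnumber the arrivals later than $t$ by $Kx^q_t$. Hence

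$$|\Gamma|-|Y|\ \ge\ K\Big(x^q_t+\sum_{r=s+1}^t\sum_{b\in N(a)}v^b_r-\sum_{r=s+1}^tv^a_r\Big)\ \ge\ 0,$$

where the last step is (3).

*The matchings give schedules.* Fix a perfect matching at every vertex, and follow each arrival by its matched departure. Times never decrease, and they strictly increase at a *reversal*, that is, when an arc is followed by its opposite. A cycle of tokens would thus be a closed walk without reversal in a tree, which is impossible. So the tokens split into $\sum_qKx^q_1=K$ walks, each from an initial arrival to a final departure.

For one such walk, let $\hat u_t$ be the vertex reached after all its tokens of time at most $t$. Its tokens of time $t$ contain no reversal, so they form the tree path from $\hat u_{t-1}$ to $\hat u_t$. Thus $\hat u$ enters state $a$ in period $t$ exactly when the walk contains a token $(a,t)$, and it contains at most one.

Suppose that the walk contains $(a,s)$ and, later, $(\bar a,t)$. There is a reversal between them. Up to the first one, the arcs are $a=a_0,a_1,\dots,a_k,\bar a_k$, with $a_{j+1}\in N(a_j)$. Compatibility and the absence of inversions give $t-s\ge\tau_{a_k}\ge\tau_a$. So $\hat u$ defines a schedule.

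By construction and (2), the sum of the $K$ schedules agrees with $K(u,v)$ in $u_1$ and in every $v^a_t$. These values determine all coordinates. ∎

**Theorem 2.7.** *For every regular plant, $\operatorname{conv}(C_T)=D_T$.*

*Proof.* Proposition 2.1 gives $\operatorname{conv}(C_T)\subseteq D_T$. By Lemma 2.6, every rational point of $D_T$ lies in $\operatorname{conv}(C_T)$. Such points are dense in the rational polyhedron $D_T$. ∎

For a single tree, we can add any dispatch constraints that involve one period at a time, such as generation limits, demand and reserve. Let $R^q_t$ be the polytope of feasible outputs in configuration $q$ and period $t$. The construction below is the disjunctive one of Balas (1998).

**Corollary 2.8.** *For a regular tree, the convex hull of $\{(u,v,p):(u,v)\in C_T,\ p_t\in R^{u_t}_t\ \forall t\}$ is given by*

$$(u,v)\in D_T,\qquad x^q_t=0\ \text{ if }R^q_t=\emptyset,\qquad p_t\in\sum_{q:\,R^q_t\neq\emptyset}x^q_tR^q_t .$$

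*Proof.* These conditions are valid and define a convex set. Given a point that satisfies them, write $p_t=\sum_qx^q_t\rho^q_t$ with $\rho^q_t\in R^q_t$, and decompose $(u,v)$ by Theorem 2.7. The schedules that are at $q$ in period $t$ have total weight $x^q_t$. Give each of them the output $\rho^q_t$. ∎

## 3 Lower bounds

We now show that regularity is necessary. We count facets by the midpoint argument of Jeroslow (1975), which Kaibel and Weltge (2015) developed into the method of hiding sets.

**Lemma 3.1.** *If $k$ points lie outside a full-dimensional polytope and the midpoint of any two of them lies inside, then the polytope has at least $k$ facets.*

*Proof.* Each point violates a facet-defining inequality, and no such inequality is violated by two of them. ∎

### 3.1 Plants that are not forests

Two generators *cross* if all four of their joint states occur in $S$. The connection between noncrossing splits and trees goes back to Buneman (1971).

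**Lemma 3.2.** *If a plant is not a forest, some edge of the polytope $\operatorname{conv}(S)$ has ends that differ in both generators of a crossing pair.*

*Proof.* Suppose that there is no such edge. We first show that not crossing is transitive. Suppose that $j$ crosses neither $i$ nor $k$, but that $i$ and $k$ cross. After complementing $i$ and $k$ if necessary, each of $\sigma_i,\sigma_k$ is either at most $\sigma_j$ for all $\sigma\in S$, or at least $\sigma_j$ for all $\sigma\in S$. Since $i$ and $k$ cross, the two inequalities have the same direction. Complementing all three if necessary, we have $\sigma_i,\sigma_k\le\sigma_j$.

The equations $\sigma_i=\sigma_j=\sigma_k$ then define a face of $\operatorname{conv}(S)$. It contains a configuration with all three generators on, since $i$ and $k$ cross. It contains one with all three off, since $j$ is off somewhere. The graph of the face is connected, so one of its edges changes both $i$ and $k$, a contradiction.

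Thus not crossing is an equivalence relation, and every edge direction of $\operatorname{conv}(S)$ is supported in one class. For an objective $c$ and a class $Q$, let $c^Q$ agree with $c$ on $Q$ and vanish elsewhere. A vertex maximizing $c$ has no improving edge for $c^Q$, so it also maximizes $c^Q$. Hence $\operatorname{conv}(S)$ has the same support function as the product of its projections to the classes, and $S$ is the product of its projections $S_Q$.

Each $G(S_Q)$ is connected. Two of its edges with the same label $i$ would differ in some other coordinate $j\in Q$, and then $i$ and $j$ would cross. So each label occurs exactly once. A cycle uses each label an even number of times, so $G(S_Q)$ is a tree. The plant is therefore a forest. ∎

The next proof uses a parity obstruction of the kind behind the cycle inequalities of the cut polytope (Barahona and Mahjoub, 1986).

**Theorem 3.3.** *If a plant is not a forest and $T\ge4\tau$, then $f(T)\ge2^{\lfloor T/\tau\rfloor-4}$.*

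*Proof.* Take an edge $[p,q]$ and a crossing pair $i,j$ from Lemma 3.2. After complementing, we may assume $p_i=p_j=0$ and $q_i=q_j=1$.

The function $\sigma_i\sigma_j$ is not affine on $S$. Indeed, an edge of $G(S)$ with label $k\notin\{i,j\}$ shows that the coefficient of $\sigma_k$ would be zero, and $\sigma_i\sigma_j$ is not affine on $\{0,1\}^2$. So there is $\alpha\in\mathbb R^S$ with

$$\sum_\sigma\alpha_\sigma=0,\qquad\sum_\sigma\alpha_\sigma\sigma=0,\qquad\sum_\sigma\alpha_\sigma\sigma_i\sigma_j=\varepsilon>0 .$$

Let $\nu$ be a strictly positive probability distribution on $S$ that gives mass $1/4$ to each joint state of $i,j$. Scale $\alpha$ so that $\mu^\pm=\nu\pm\alpha$ are nonnegative. These two distributions have the same mean. Under $\mu^\pm$, the joint states $00$ and $11$ each have mass $1/4\pm\varepsilon$, and the other two each have mass $1/4\mp\varepsilon$.

There is therefore a coupling $\pi$ from $\mu^+$ to $\mu^-$ that never changes $i$ and always changes $j$. Since the means agree, each generator is started and shut down with equal probability under $\pi$. So $\pi$ and its reverse, from $\mu^-$ to $\mu^+$, have the same expected start-up vector $g$. We have $g_i=0$ and $g_j=1/2$.

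Put $m=\lfloor T/\tau\rfloor-3$, and split the horizon into blocks $0,\dots,m+2$ of at least $\tau$ periods each. Every sequence of configurations that is constant on blocks is a schedule. Let $\phi(\sigma)=p$ if $\sigma_i=0$, and $\phi(\sigma)=q$ otherwise. For a word $\omega\in\{0,1\}^m$ of even weight, choose random configurations $Z_0,\dots,Z_{m+2}$ for the blocks as follows.

- Draw $Z_1$ from $\mu^+$.
- For $k\in[1,m]$, put $Z_{k+1}=Z_k$ if $\omega_k=0$. Otherwise draw $Z_{k+1}$ using $\pi$ or its reverse, according as $Z_k$ has law $\mu^+$ or $\mu^-$.
- Put $Z_0=\phi(Z_1)$ and $Z_{m+2}=\phi(Z_{m+1})$.

As the weight is even, $Z_{m+1}$ has law $\mu^+$. The mean of this schedule is thus

$$z(\omega)=z(0)+\sum_k\omega_kg^{(k)},$$

where $g^{(k)}$ equals $g$ in the start-up coordinates of the first period of block $k+1$, and is zero elsewhere. Define $z(\omega)$ by this formula for words of odd weight too.

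Suppose that, for some odd word, $z(\omega)$ is the mean of a random schedule. Since $v^i=w^i=0$, generator $i$ never switches. The means of $u_1$ and $u_T$ lie on the edge $[p,q]$, so $u_1,u_T\in\{p,q\}$. Hence $u^j_1=u^i_1=u^i_T=u^j_T$, and $j$ switches an even number of times.

The probability that $j$ switches in period $t$ is $v^j_t+w^j_t$. This is $\omega_k$ at the start of block $k+1$ for $k\in[1,m]$. It is $1/2-2\varepsilon$ at the starts of blocks $1$ and $m+2$, and zero elsewhere. By parity, $j$ must switch at exactly one of those last two times. This gives $1-4\varepsilon=1$, a contradiction.

So the $2^{m-1}$ odd words give points outside the hull. Exchanging one differing letter between two odd words gives two even words with the same sum. All midpoints therefore lie in the hull, and Lemma 3.1 applies. ∎

### 3.2 Forests with an inversion

Let $(a,b)$ be an inversion. After complementing, we may assume that $a$ and $b$ are "on" states. Call their generators *outer* and *inner*. Fix all other generators at their values in a configuration that agrees with the head of $a$. This gives a face, which is the hull of a two-generator plant with three configurations: $q_0$ (both off), $q_1$ (only the outer one on) and $q_2$ (both on). A face has no more facets than the polytope, so it suffices to study this plant. Put

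$$h=\tau_a-1,\qquad L'=\tau_b\le h,\qquad l'=\tau_{\bar b}.$$

A *run* is a maximal interval in which a generator is on. For an interval $I=[s,e)\subseteq[2,T-1]$, let $A(I)$ be the vector with $u^a$ equal to the indicator of $I$, with $v^a_s=1$, and with all other coordinates zero. Define $B(I)$ likewise for the inner generator.

If $|J|>h$, then $A(J)$ is a schedule. It remains one when we add vectors $B(I)$ for subintervals $I\subseteq J$ of length at least $L'$ that are separated by at least $l'$ periods. We say that $J$ *carries* these subintervals.

Let $\mathcal K$ be the cone generated by the schedules. The origin is a schedule. By scaling, Lemma 3.1 therefore applies to any finite set of points outside $\mathcal K$ whose pairwise sums lie in $\mathcal K$.

Consider intervals $I_k=[s_k,e_k)$, $0\le k\le m$, with $s_k$ and $e_k$ strictly increasing. Put $J_k=[s_{k-1},e_k)$ for $1\le k\le m$, and suppose that $L'\le|I_k|\le h<|J_k|$ whenever these are defined. We call such a sequence a *ladder*. Its vector is

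$$z=\sum_{k=0}^mB(I_k)+\sum_{k=1}^mA(J_k).$$

For every $j$ we have the decomposition

$$z-B(I_j)=\sum_{1\le k\le j}\big(A(J_k)+B(I_{k-1})\big)+\sum_{k>j}\big(A(J_k)+B(I_k)\big)\in\mathcal K .\tag{5}$$

The ladder is *rigid* if $-L'<s_k-e_{k-1}<l'$ for all $k\ge1$.

**Lemma 3.4.** *The vector of a rigid ladder is not in $\mathcal K$.*

*Proof.* Suppose that $z$ is a positive combination of schedules, and give each run the weight of its schedule. Both generators are off in periods $1$ and $T$. The outer generator has start-ups of total weight 1 at each of $s_0,\dots,s_{m-1}$, shut-downs of total weight 1 at each of $e_1,\dots,e_m$, and no others.

An outer run $[s_k,e_j)$ needs $j>k$, because $|I_k|\le h$. The weighted sum of $j-k$ over these runs is $m$, which is also their total weight. So every outer run is some $J_k$.

An inner run $[s_k,e_j)$ needs $j\ge k$, because $e_{k-1}-s_k<L'$. Here the weighted sum of $j-k$ is zero, so every inner run is some $I_k$. The inner runs have total weight $m+1$.

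Each inner run lies in an outer run. But $J_k$ contains only $I_{k-1}$ and $I_k$, and these cannot occur in one schedule, since $s_k-e_{k-1}<l'$. This gives $m+1\le m$, a contradiction. ∎

**Theorem 3.5.** *Let a forest have an inversion $(a,b)$. If $(\tau_a,\tau_b,\tau_{\bar b})\ne(2,1,1)$, then $f(T)=2^{\Omega(T/\tau)}$. If $(\tau_a,\tau_b,\tau_{\bar b})=(2,1,1)$, then $f(T)\ge\binom{T-4}{2}$ for $T\ge6$.*

*Proof.* In the first two cases below, we construct a rigid ladder with vector $z(\omega)$ for each $\omega\in\{0,1\}^M$, where $M=\Omega(T/\tau)$ is as large as the horizon permits. We show that $z(\omega)+z(\omega')\in\mathcal K$ whenever there are two positions with $\omega_k=0$ and $\omega'_k=1$.

Consider the words with $\omega_{2k-1}=\omega_{2k}$ for all $k$, and with last letter 0 if $M$ is odd. Any two of them have this property, in one order or the other. Lemmas 3.1 and 3.4 then give $f(T)\ge2^{\lfloor M/2\rfloor}$.

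*Case 1: $L'+l'\ge3$.* Put $d=h+l'-1\ge2$. For a set $X$ of periods, let $z[X]$ be the vector of the ladder with intervals $[s,s+h)$, $s\in X$. Let $X(\omega)$ start at period 2 and have successive gaps

$$d-1+\omega_1,\ \ d-\omega_1,\ \ \dots,\ \ d-1+\omega_M,\ \ d-\omega_M .$$

Then $s_k-e_{k-1}\in\{l'-2,l'-1\}$, so this ladder is rigid. Put $z(\omega)=z[X(\omega)]$.

Let $X=X(\omega)$ and $X'=X(\omega')$. These sets have the same first and last elements. Counting start-ups and shut-downs in each period gives

$$z[X]+z[X']=z[X\cap X']+z[X\cup X'].$$

The set $X\cap X'$ has at least two gaps of length $2d-1\ge h+l'$. In its ladder, let $J_i$ and $J_j$, with $i<j$, correspond to two such gaps. Then $J_i$ can carry both $I_{i-1}$ and $I_i$, and $J_j$ can carry both $I_{j-1}$ and $I_j$.

In decomposition (5) of $z[X\cap X']-B(I_j)$, add $I_i$ to $J_i$ and $I_j$ to $J_j$. This shows that $z[X\cap X']+B(I_i)\in\mathcal K$. The interval $I_i$ also belongs to the ladder of $X\cup X'$, so $z[X\cup X']-B(I_i)\in\mathcal K$ by (5). Adding the two proves the claim.

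*Case 2: $L'=l'=1$ and $h\ge2$.* Starting at period 2, take adjacent intervals in $M$ groups of three. Those of group $k$ have lengths $h-1+\omega_k$, $h-\omega_k$ and $h$. Two adjacent lengths sum to at least $2h-1>h$, and $s_k=e_{k-1}$ throughout. So this is a rigid ladder.

Let $i<j$ be positions at which $\omega$ is 0 and $\omega'$ is 1. For $k\in\{i,j\}$, let $W_k$ be the union of the first two intervals of group $k$. It has length $2h-1$ and is the same in both ladders. Its first $h-1$ periods form an interval $U_k$ of the ladder of $\omega$. Its last $h-1$ periods form an interval $V_k$ of the ladder of $\omega'$. One period separates $U_k$ from $V_k$, so $W_k$ can carry both.

In decomposition (5) of $z(\omega)-B(U_j)$, the interval $W_i$ carries $U_i$; add $V_i$ to it. In that of $z(\omega')-B(V_i)$, the interval $W_j$ carries $V_j$; add $U_j$ to it. The resulting schedules sum to $z(\omega)+z(\omega')$.

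*Case 3: $L'=l'=h=1$.* For nonnegative integers $\beta_k,\gamma_k$, consider

$$z=\sum_{k=3}^{T-1}\beta_kA(\{k-1,k\})+\sum_{k=3}^{T-2}\gamma_kB(\{k\}),\qquad \delta(i,j)=\sum_{k=i}^{j+1}\beta_k-\sum_{k=i}^j\gamma_k .$$

We claim that $z\in\mathcal K$ exactly when $\delta(i,j)\ge0$ for all $3\le i\le j\le T-2$. Sufficiency is Hall's theorem, as $\{k\}$ can be carried by $\{k-1,k\}$ or by $\{k,k+1\}$. For necessity, the outer runs in any decomposition have length at least 2 and average length 2. They are therefore the sets $\{k-1,k\}$, with weights $\beta_k$, and each contains at most one inner start-up.

For $3\le c<e\le T-2$, define a point by taking $\beta_c=\beta_{e+1}=0$ and all other $\beta_k=4$, and taking $\gamma_c=3$, $\gamma_e=2$, $\gamma_k=4$ for $c<k<e$, and all other $\gamma_k=0$. Then $\delta(c,e)=-1$. On proper subintervals of $[c,e]$, the value of $\delta$ is 1, 2 or 4. On all remaining intervals it is at least 3. So these $\binom{T-4}2$ points lie outside $\mathcal K$, and the sum of any two lies in $\mathcal K$. ∎

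The quadratic bound has the right order for the smallest plant to which it applies.

**Proposition 3.6.** *The two-generator plant above, with $\tau_a=2$ and its other three minimum times equal to 1, has $f(T)=\Theta(T^2)$.*

*Proof.* We need only the upper bound. The forbidden patterns are $q_0,q_1,q_0$ and $q_0,q_2,q_0$. For a random schedule with mean $(u,v)$, let $y_t$ and $y'_t$ be the probabilities of the moves $q_0\to q_2$ and $q_2\to q_0$ in period $t$. The joint law of $(u_{t-1},u_t)$ is

$$P_t=\begin{pmatrix}x^{q_0}_{t-1}-v^a_t&v^a_t-y_t&y_t\\ v^{\bar a}_t-y'_t&x^{q_1}_t-v^a_t-v^{\bar b}_t+y_t+y'_t&v^b_t-y_t\\ y'_t&v^{\bar b}_t-y'_t&x^{q_2}_t-v^b_t\end{pmatrix}.$$

It satisfies

$$P_t\ge0\quad(2\le t\le T),\qquad P_t(0,k)+P_{t+1}(k,0)\le x^{q_k}_t\quad(k=1,2;\ 2\le t<T).\tag{6}$$

Conversely, suppose that $y,y'$ satisfy (6). Column $k$ of $P_t$ and row $k$ of $P_{t+1}$ both have sum $x^{q_k}_t$. Couple them, avoiding the pair $(q_0,q_0)$ when $k\ne0$, as (6) permits. These couplings define a second-order Markov chain on schedules with mean $(u,v)$. So the hull is the projection of (6).

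Order the auxiliary variables as $y'_2,y_2,y'_3,y_3,\dots$. Apart from $O(T)$ inequalities that do not involve them, (6) has at most three bounds on each variable, and at most one upper and one lower bound on each sum of two consecutive variables. After negating the $y'_t$, this is a system of difference constraints on a path with one extra root vertex.

Such a system is solvable exactly when no simple directed cycle has negative length. There are $O(T^2)$ simple cycles, and each gives a linear inequality in $(u,v)$. ∎

### 3.3 Classification

**Theorem 3.7.** *Fix a plant, and let $T\to\infty$.*

*(i) If the plant is regular, its hull is given by (3) and (4), and $f(T)=\Theta(T)$.*

*(ii) If it is not regular, then $f(T)=\Omega(T^2)$, and the exponent is attained by some plant.*

*(iii) If it is not regular, then $f(T)=2^{\Omega(T)}$, unless it is a forest in which every inversion $(a,b)$ has $\tau_a=2$ and $\tau_b=\tau_{\bar b}=1$.*

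*Proof.* Part (i) follows from Theorems 2.5 and 2.7, since the reduced list has between $2n(T-1)$ and $2n(\tau+2)T$ members. Parts (ii) and (iii) follow from Theorems 3.3 and 3.5 and Proposition 3.6. ∎

Rajan and Takriti (2005) name spinning reserve as a direction for further polyhedral work. Theorem 3.7 determines when a constant requirement admits a description of linear size.

**Corollary 3.8.** *Suppose that turning on another generator never makes a configuration inadmissible, and that each generator is off in some configuration. Then $f(T)=O(T)$ if and only if the generators can be partitioned into groups so that*

*(a) $S$ consists of the configurations with at most one generator off in each group, and*

*(b) $L^i\le l^j$ for any two distinct generators $i,j$ of a group.*

*If no partition satisfies (a), then $f(T)=2^{\Omega(T)}$ for every choice of minimum times.*

*Proof.* The graph $G(S)$ is connected through the all-on configuration. If $S$ is a forest, a tree with $k$ generators contains its all-on configuration and the $k$ configurations with one generator off. It has only $k+1$ vertices, so it is this star. Thus $S$ is a forest exactly when some partition satisfies (a). In a star, the successors of $(i,\text{on})$ are the states $(j,\text{off})$ with $j\ne i$, and off states have no successors. So (b) says that there is no inversion. Now apply Theorem 3.7. ∎

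For example, take three generators with all minimum times equal. The rule that at least two are on gives linearly many facets, while the rule that at least one is on gives exponentially many.

## 4 Conclusions

We extended the description of Rajan and Takriti from one generator to every regular plant. Among plants with a connected configuration graph, these are the only ones whose hull has $O(T)$ facets in the on/off and start-up variables. The lower bounds concern those variables only. For a fixed plant, dynamic programming still gives an extended formulation of size $O(T)$, with a constant that may be exponential in $n$.

Two questions remain open. For the exceptional forests in Theorem 3.7(iii), we know the exact order of $f(T)$ only in the case of Proposition 3.6. We have also not classified sets $S$ with a disconnected graph, although those obtained by forbidding configurations of a regular tree give faces of $D_T$ and are covered by Theorem 2.7. We have not tested the inequalities computationally.
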